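# Sharp adaptive estimation of the differential entropy of piecewise Lipschitz densities in dimension at least three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the differential entropy of a density on $[0,1]^d$, $d\ge3$, which is bounded above and away from zero, and is Lipschitz on each of $m\ge2$ unknown pieces of bounded total perimeter. For every $p\ge1$, the minimax rate under the $\mathbb L_p$ risk is
$$n^{-(2m-1)/((2m-2)d+2)}.$$
We also find the rate for fractal interfaces. Given the constants of the class and an upper bound on $m$, a single estimator based on Haar wavelets attains all these rates with no logarithmic loss. For Hölder pieces we determine the rate outside two transition ranges of the smoothness, and find two further plateaus.

*Keywords:* entropy; piecewise smooth density; minimax rate; adaptation; Haar wavelets; Hermite interpolation

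*Classification:* 62G05, 62G20

## 1. Introduction

The differential entropy enters source coding, tests of fit and measures of dependence, and it usually has to be estimated from data. Let $X_1,\dots,X_n$ be *iid* with density $f$ on $\Omega=[0,1]^d$. The quantity of interest is
$$H=H(f)=\int_\Omega\varphi(f(x))\,dx,\qquad \varphi(y)=-y\log y. \tag{1.1}$$

[Chesneau *et al.* (2017)] plug a thresholded wavelet estimator into (1.1). They obtain adaptive upper bounds for densities bounded above and below, and leave optimality open. Their Besov assumption forces $f$ to be continuous, whereas their simulations show the largest gains on mixtures of uniform densities, which have jumps. This suggests the question treated here: how accurately can $H$ be estimated when $f$ jumps at unknown places?

For $s$-Hölder densities, the classical rate for smooth integral functionals is $n^{-4s/(4s+d)}+n^{-1/2}$; see [Birgé and Massart (1995)], [Laurent (1996)] and [Kerkyacharian and Picard (1996)]. Below the parametric threshold, adaptation costs a logarithmic factor; see [Efromovich and Low (1996)] and [Mukherjee *et al.* (2015)]. [Sricharan *et al.* (2010)] and [Moon *et al.* (2018)] allow a jump at the boundary of the support, but require smoothness inside it. The Lipschitz balls of [Han *et al.* (2020)] do allow interior jumps. Their result, with smoothness $1/2$ in $\mathbb L_2$, gives the bound $(n\log n)^{-1/(2d+1)}$ for pieces of bounded perimeter. We know of no earlier determination of the minimax rate for this class.

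We prove three results, all for $d\ge3$ and densities bounded above and away from zero. Put
$$\theta_k(\alpha)=\frac{k\alpha}{(k-1)d+2\alpha},\qquad r_k(\alpha)=n^{-\theta_k(\alpha)}. \tag{1.2}$$
Here $\alpha\in(0,1]$ measures the regularity of the interfaces, and $\alpha=1$ corresponds to bounded perimeter. For $k\ge2$, $\theta_k(\alpha)$ increases with $\alpha$, and it decreases strictly to $\alpha/d$ as $k$ grows.

First, for $m\ge2$ Lipschitz pieces the minimax rate is $r_{2m-1}(\alpha)$. For $d=3$ and $\alpha=1$, two, three and four pieces give $n^{-3/8}$, $n^{-5/14}$ and $n^{-7/20}$. The lower bound already holds for piecewise constant densities, so no smoothness within the pieces restores the parametric rate.

Second, one estimator attains this rate for all $\alpha$ and all $m\ge2$ up to a prescribed bound. In contrast with the Hölder case, adaptation costs only a constant.

Third, when the pieces are only $s$-Hölder, the index $2m-1$ rises to $2m$ and then to $2m+1$ as $s$ decreases, and the classical rate eventually takes over. We obtain matching bounds outside two transition ranges of $s$.

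Several ideas come from elsewhere. Bounding an integral by Hermite interpolation goes back to Chebyshev and Markov; see [Karlin and Studden (1966)]. It was used for finite mixtures by [Wu and Yang (2020)]. For $m=1$, our variational formula is the convex duality used by [Nguyen *et al.* (2010)]. Wavelet estimation in a dual Lipschitz norm appears in [Niles-Weed and Berthet (2022)]. Lower bounds by moment matching follow [Lepski *et al.* (1999)] and [Wu and Yang (2016)].

Section 2 reduces the estimation of $H$ to that of finitely many powers of $f$. Section 3 constructs the wavelet estimator and gives its optimality properties. Section 4 deals with Hölder pieces. Section 5 contains the proofs.

## 2. A general upper bound

**2.1 Notations and assumptions.** Fix $d\ge3$, $M>0$ and $0<c_*<1<C_*$. Set $I=[c_*,C_*]$, and write $|A|$ for the Lebesgue measure of a set $A$. For $s,\alpha\in(0,1]$, let $\mathcal F(m,s,\alpha)$ be the set of densities on $\Omega$ satisfying the following assumptions.

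**(A1):** $f$ takes its values in $I$.

**(A2):** There is a measurable partition $A_1,\dots,A_m$ of $\Omega$ such that $|f(x)-f(x')|\le M|x-x'|^s$ whenever $x$ and $x'$ lie in the same piece.

**(A3):** For this partition and all $y\in\mathbb R^d$,
$$|\{x\in\Omega\cap(\Omega-y):\ x\text{ and }x+y\text{ lie in different pieces}\}|\le M|y|^\alpha .$$

Assumption **(A3)** holds with $\alpha=1$ if the perimeters of the pieces inside $\Omega$ sum to at most $M$. Pieces may be empty, thin or disconnected, and jumps may be arbitrarily small. By McShane's extension theorem and truncation, $f|_{A_i}$ extends to a function $a_i:\Omega\to I$ with the same Hölder bound. We call $a_1,\dots,a_m$ the *branches* of $f$. The subclass with constant branches is denoted by $\mathcal F_0(m,\alpha)$.

For $p\ge1$, put $[Z]_p=(\mathbb E|Z|^p)^{1/p}$ and
$$\mathcal R_n(\mathcal G)=\inf_{\hat H}\sup_{f\in\mathcal G}\,[\hat H-H(f)]_p .$$
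The constants $c,C>0$ depend on the fixed parameters, but never on $n$ or $f$. All rate bounds are for $n$ large enough.

**2.2 An auxiliary result.** Let $\|g\|_{\rm Lip}$ be the sum of the supremum norm and the Lipschitz constant of $g$. Its dual norm is
$$\|u\|_*=\sup\Big\{\Big|\int_\Omega gu\Big|:\ \|g\|_{\rm Lip}\le1\Big\}.$$
Let $\hat\mu_1,\hat\mu_2,\dots$ be any integrable estimators of $f,f^2,\dots$. Set $\hat\mu_0=1$ and
$$D_k=\sum_{i=1}^k\|\hat\mu_i-f^i\|_* .$$

Let $\mathcal P_k(R)$ consist of the functions $P(x,y)=\sum_{i=0}^kg_i(x)y^i$ with $\max_i\|g_i\|_{\rm Lip}\le R$. For such $P$, put $\hat T(P)=\sum_i\int g_i\hat\mu_i$. Define
$$\begin{aligned}\hat H_m^+&=\inf\{\hat T(P):\ P\in\mathcal P_{2m-1}(R_m),\ P(x,y)\ge\varphi(y)\text{ on }\Omega\times I\},\\ \hat H_m^-&=\sup\{\hat T(P):\ P\in\mathcal P_{2m}(R_m),\ P(x,y)\le\varphi(y)\text{ on }\Omega\times I\}.\end{aligned}\tag{2.1}$$
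Both problems optimize a linear functional over a convex set.

**Proposition 2.1.** *One can choose $R_m$, depending only on $m,M,c_*,C_*$, so that the following hold.*

(i) *Under* **(A1)**, $\ \hat H_m^--R_mD_{2m}\le H\le\hat H_m^++R_mD_{2m-1}$.

(ii) *If also* **(A2)** *holds with $s=1$ and at most $m$ pieces, then*
$$|\hat H_m^+-H|\le R_mD_{2m-1},\qquad|\hat H_m^--H|\le R_mD_{2m}.$$

The proposition makes no assumption on the sampling model. It shows that the pieces need not be located: it suffices to estimate $2m-1$ powers of $f$ in a weak norm.

## 3. An adaptive wavelet estimator

**3.1 Haar projections.** Let $\mathcal D_j$ be the partition of $\Omega$ into dyadic cubes of side $2^{-j}$, and let $\Pi_j$ be the operator of averaging over these cubes. We write $f_j=\Pi_jf$ and $f_j^k=(f_j)^k$. The Haar detail operators are $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$.

**3.2 Estimation of the powers.** Put $\nu=n/4$. Draw two independent Poisson variables of mean $\nu$, and take disjoint subsamples of these sizes. If the sizes sum to more than $n$, return $0$. Every final estimate is projected on $[-\log C_*,0]$, which contains $H$. Up to an exponentially small term in the risk, we may therefore work with two independent Poisson processes of intensity $\nu f$. Their counts in a cube $Q$ are denoted by $N_Q$ and $N'_Q$.

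Let $\ell_0$ be the least integer with $2^{\ell_0d}\ge\nu$. For $\ell\ge\ell_0$, $k\ge1$ and $x\in Q\in\mathcal D_\ell$, set
$$Y_{k,\ell}(x)=\frac{N_Q(N_Q-1)\cdots(N_Q-k+1)}{(\nu|Q|)^k},\qquad\sigma_k(\ell)^2=\frac{2^{\ell d(k-1)}}{\nu^k}.$$
Then $\mathbb EY_{k,\ell}=f_\ell^k$, and $\sigma_k(\ell)$ is nondecreasing in $k$. We put $Y_{0,\ell}=1$, and define $Y'_{k,\ell}$ in the same way from $N'_Q$.

Let $\beta\in[0,1]$ be a tuning parameter. Put $\ell_1(j)=\ell_0$. For $k\ge2$, let $\ell_k(j)$ be the least $\ell\ge\ell_0$ such that $2^{jd/2}\sigma_k(\ell)\ge2^{-\ell\beta}$. With $2^J\asymp n^{1/(d+2)}$, define
$$\hat\mu_k=\sum_{j=0}^J\Delta_jY_{k,\ell_k(j)}. \tag{3.1}$$
Each wavelet level thus has its own counting resolution. The coarsest levels use the smallest cubes.

**Theorem 3.1.** *Let $d\ge3$, $m\ge2$, $\alpha\in(0,1]$ and $p\ge1$. Then*
$$c\,r_{2m-1}(\alpha)\le\mathcal R_n(\mathcal F_0(m,\alpha))\le\mathcal R_n(\mathcal F(m,1,\alpha))\le C\,r_{2m-1}(\alpha).$$
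*The upper bound is attained by $\hat H_m^+$, built from (3.1) with $\beta=\alpha$. For $\alpha=1$, the result remains true if* **(A3)** *is replaced by a bound $M$ on the total perimeter.*

**Remark 3.1.** Consider mixtures of the uniform density on $\Omega$ with $N\ge1$ uniform densities on unknown, possibly overlapping sets of total perimeter at most $M$. Under **(A1)**, their minimax rate is $r_{2^{N+1}-1}(1)$. Indeed, they have at most $2^N$ pieces. Conversely, the values of each density in our lower bound lie in an arithmetic progression of length $m$. For $m=2^N$, the binary expansion of the index writes it as such a mixture.

**3.3 Adaptation.** Fix an integer $\bar m\ge2$ and put $K=2^{d+1}\sqrt d\,MC_*^2$. We estimate the Haar energy $e_\ell=\|\Delta_{\ell+1}f\|_2^2$ by
$$\hat e_\ell=\int_\Omega(Y'_{2,\ell+1}-Y'_{2,\ell}).$$
Let $\hat\alpha$ be the largest $\beta\in[0,1]$ such that
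$$\hat e_\ell\le2K2^{-\ell\beta}+\sigma_3(\ell)\qquad\text{for all }\ell_0\le\ell\le2\ell_0,$$
and put $\hat\alpha=0$ if there is none. Compute (3.1) and (2.1) with $\beta=\hat\alpha$. Let $\hat m$ be the least $u\in\{2,\dots,\bar m-1\}$ such that
$$\hat H_u^+-\hat H_u^-\le r_{2u+1}(\hat\alpha),$$
and put $\hat m=\bar m$ if there is none. Our estimator is $\hat H=\hat H^+_{\hat m}$. It depends only on the data and on $d,M,c_*,C_*,\bar m$.

**Theorem 3.2.** *Let $d\ge3$. For every $2\le m\le\bar m$, $\alpha\in(0,1]$ and $p\ge1$, there is a constant $C$ such that*
$$\sup_{f\in\mathcal F(m,1,\alpha)}[\hat H-H]_p\le C\,r_{2m-1}(\alpha).$$

No logarithm appears because both selections rest on statistics of lower degree. The bias of (3.1) is controlled by a quadratic functional of $f$. The choice between $u$ and $u+1$ pieces needs only degree $2u$, while estimation with $u+1$ pieces needs degree $2u+1$.

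## 4. Pieces of low smoothness

When the branches are rough, their oscillations can imitate the second and third moments produced by small pieces. This changes the rate.

**Theorem 4.1.** *Let $d\ge3$, $m\ge2$, $s,\alpha\in(0,1]$ and $p\ge1$. Write $\mathcal R_n=\mathcal R_n(\mathcal F(m,s,\alpha))$.*

(a) *If $2s/(2s+d)>\theta_{2m-1}(\alpha)$, then $\mathcal R_n\asymp r_{2m-1}(\alpha)$.*

(b) *If $s<\alpha/2$ and $3s/d-4s^2/d^2>\theta_{2m}(\alpha)$, then $\mathcal R_n\asymp r_{2m}(\alpha)$.*

(c) *If $s<\alpha/3$, then $\mathcal R_n\asymp r_{2m+1}(\alpha)+n^{-4s/(4s+d)}$.*

*In each case the rate is attained by a plug-in estimator $H(\hat f)$, whose construction uses the parameters of the class.*

Case (a) contains all $s\ge\alpha$, because $2\alpha/(2\alpha+d)=\theta_2(\alpha)$. Case (b) is a nonempty interval, because $3x/2-x^2>4x/(3+2x)=\theta_4(\alpha)$ for $x=\alpha/d$. For example, $d=20$, $m=2$ and $\alpha=1$ give the following exponents.

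| Smoothness | Minimax exponent |
|---|---|
| $0<s\le25/77$ | $s/(s+5)$ |
| $25/77\le s<1/3$ | $5/82$ |
| $0.444\le s<1/2$ | $2/31$ |
| $10/13<s\le1$ | $1/14$ |

**Remark 4.1.** We do not determine the rate in the two ranges of $s$ between cases (a), (b) and (c). Also, the lower bounds use pieces with many components. Further geometric restrictions on the pieces may give faster rates.

## 5. Proofs

It suffices to prove the upper bounds for $p\ge2$ and the lower bounds for $p=1$.

We use the following standard facts. Let $\psi$ be smooth, and let $z_0,\dots,z_k$ be nodes, possibly repeated. The divided difference $\psi[z_0,\dots,z_k]$ is a smooth function of the nodes. It equals $\psi^{(k)}(z)/k!$ for some $z$ in their convex hull. The Hermite interpolant $P$ of degree at most $k$ has coefficients which are smooth in the nodes, and
$$\psi(y)-P(y)=\psi[z_0,\dots,z_k,y]\prod_{i=0}^k(y-z_i). \tag{5.1}$$

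**Proof of Proposition 2.1.** For $P\in\mathcal P_k(R_m)$ we have
$$\Big|\hat T(P)-\int P(x,f(x))\,dx\Big|\le R_mD_k .$$
This gives (i).

For (ii), let $P^+(x,\cdot)$ interpolate $\varphi$ at $a_1(x),\dots,a_m(x)$, each taken twice. Since $\varphi^{(2m)}(y)=-(2m-2)!\,y^{1-2m}$, (5.1) gives on $\Omega\times I$
$$P^-(x,y):=P^+(x,y)-c_*^{1-2m}\prod_{i=1}^m(y-a_i(x))^2\le\varphi(y)\le P^+(x,y).$$
Both inequalities are equalities at $y=f(x)$. The coefficients of $P^\pm$ are smooth functions of $(a_1(x),\dots,a_m(x))\in I^m$, so their Lipschitz norms are bounded by a constant $R_m$. Using $P^\pm$ in (2.1) gives the two inequalities not contained in (i). ∎

The upper bounds rest on three lemmas.

**Lemma 5.1.** *Let $f\in\mathcal F(m,s,\alpha)$. Let $v_\ell(x)\in[0,1]$ be the proportion of the cube of $\mathcal D_\ell$ containing $x$ which lies outside the piece containing $x$. Then, for $k\ge1$,*
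$$\int v_\ell\le C2^{-\ell\alpha},\qquad|f^k-\Pi_\ell(f^k)|\le C(2^{-\ell s}+v_\ell).$$
*If $s=1$, then $\|f-f_\ell\|_2^2\le K2^{-\ell\alpha}$.*

*Proof.* Put $t=2^{-\ell}$. By **(A3)**,
$$\int v_\ell\le t^{-d}\int_{[-t,t]^d}M|y|^\alpha dy\le2^d\sqrt d\,Mt^\alpha.$$
For the pointwise bound, average $|f^k(x)-f^k(x')|$ over $x'$ in the cube, separating the piece of $x$ from the others. For $k=s=1$ this gives $|f-f_\ell|\le M\sqrt d\,t+C_*v_\ell$. The last claim follows from $\|f-f_\ell\|_2^2\le C_*\|f-f_\ell\|_1$. ∎

**Lemma 5.2.** *Assume* **(A1)**. *Let $p\ge2$, $k\ge1$, $B\in\mathcal D_j$ and $\ell\ge\max(\ell_0,j)$. Suppose that $\sigma=\sigma_k(\ell)$ satisfies $2^{jd/2}\sigma\le C$. For any deterministic function $\gamma$ which is constant on the cubes of $\mathcal D_\ell$,*
$$\mathbb E\Big|\int_B\gamma\,(Y_{k,\ell}-f_\ell^k)\Big|^p\le C(\sigma^2|B|)^{p/2}\,\frac1{|B|}\int_B|\gamma|^p .$$
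*In particular, $\big[\|\Pi_j(Y_{k,\ell}-f_\ell^k)\|_1\big]_p\le C2^{jd/2}\sigma$.*

*Proof.* For $Q\in\mathcal D_\ell$ we have $\int_QY_{k,\ell}=\sigma^2N_Q\cdots(N_Q-k+1)$, and these variables are independent. Since $\nu|Q|\le1$, the moments of orders $2$ and $p$ of the falling factorial are at most $C(\nu|Q|)^k=C|Q|\sigma^{-2}$. Rosenthal's inequality bounds the left-hand side by
$$C\Big(\sigma^2\int_B|\gamma|^2\Big)^{p/2}+C\sigma^{2p-2}\int_B|\gamma|^p .$$
Now use Jensen's inequality and $\sigma^2\le C|B|$. The last claim follows by summing over $B$. ∎

**Lemma 5.3.** *Let $f\in\mathcal F(m,1,\alpha)$ and $\beta\in[\alpha,1]$. Suppose that*
$$\|f-f_\ell\|_2^2\le C\big(2^{-\ell\beta}+r_3(\alpha)\big)\qquad\text{for all }\ell\ge\ell_0. \tag{5.2}$$
*Then, for $k\ge2$, the estimators (3.1) satisfy $D_k\le Z_k+Cr_3(\alpha)$, where $[Z_k]_p\le C_p\,r_k(\beta)$ for every $p$. The constants are uniform in $\beta$.*

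*Proof.* Since $\|\Delta_jg\|_\infty\le C2^{-j}\|g\|_{\rm Lip}$, we have $\|u\|_*\le C\sum_j2^{-j}\|\Delta_ju\|_1$. We apply this to $u=\hat\mu_k-f^k$.

By Lemma 5.1, the levels $j>J$ contribute at most $Cn^{-(1+\alpha)/(d+2)}$. This is at most $Cr_3(\alpha)$, because
$$2(1+\alpha)(d+\alpha)-3\alpha(d+2)=(2-\alpha)(d-2\alpha)>0.$$

Let $j\le J$, $\ell=\ell_k(j)$ and $b_j=2^{jd/2}\sigma_k(\ell)$. If $\ell=\ell_0$, then $b_j\le C2^{jd/2}n^{-1/2}$. Otherwise $b_j\asymp2^{-\ell\beta}$ by minimality of $\ell$, so
$$b_j\asymp r_k(\beta)\,2^{jd\beta/((k-1)d+2\beta)}\le r_k(\beta)\,2^{jd/(d+2)}.$$
In both cases $b_j\le C$. Moreover,
$$\sum_{j\le J}2^{-j}b_j\le C\big(r_k(\beta)+n^{-2/(d+2)}\big)\le Cr_k(\beta), \tag{5.3}$$
since $2/(d+2)=\theta_2(1)$.

In the Taylor expansion of $f^k$ around $f_\ell$, the linear term averages to zero on each cube of $\mathcal D_\ell$. Hence $\|\Pi_\ell(f^k)-f_\ell^k\|_1\le C\|f-f_\ell\|_2^2$. By (5.2) and $2^{-\ell\beta}\le b_j$,
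$$\|\Delta_j(Y_{k,\ell}-f^k)\|_1\le2\|\Pi_j(Y_{k,\ell}-f_\ell^k)\|_1+Cb_j+Cr_3(\alpha).$$
Lemma 5.2 and (5.3) give the required bound for $\|\hat\mu_k-f^k\|_*$.

For the first power there is no Taylor remainder, and the stochastic part is of order $n^{-2/(d+2)}$. Summing over the powers completes the proof. ∎

All the lower bounds follow from the next lemma. We write $F^{\otimes i}(x_1,\dots,x_i)=F(x_1)\cdots F(x_i)$.

**Lemma 5.4.** *Let $k\ge2$, $0<\beta<d/2$, and*
$$t=1/\lceil n^{k/((k-1)d+2\beta)}\rceil,\qquad\kappa=\varepsilon t^\beta .$$
*Let $\mathcal G$ be a class of densities. Suppose that, for every small $\varepsilon>0$ and all large $n$, there are two laws $\mathsf Q_0,\mathsf Q_1$ of a random function $F:\Omega\to I$ with the following properties, where $c,C$ do not depend on $\varepsilon$.*

(i) *$\mathbb E_0F^{\otimes i}-\mathbb E_1F^{\otimes i}$ vanishes for $i<k$, and is bounded in absolute value by $C^i\kappa$ for all $i$.*

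(ii) *$|\mathbb E_0\int\varphi(F)-\mathbb E_1\int\varphi(F)|\ge c\kappa$.*

(iii) *Let $\tilde F$ be obtained by placing independent copies of $F$, rescaled in space, on the $t^{-d}$ grid cubes of side $t$. Under both laws, $\tilde F/\int\tilde F\in\mathcal G$ with probability at least $0.99$.*

*Then $\mathcal R_n(\mathcal G)\ge c'r_k(\beta)$ for some $c'>0$.*

*Proof.* Observe a Poisson process of intensity $(2n/c_*)\tilde F$. With probability tending to one, it supplies $n$ independent observations from $\tilde F/\int\tilde F$.

Put $\lambda=2nt^d/c_*$, which tends to zero. With respect to $\sum_i\lambda^i\,dx_1\cdots dx_i/i!$, the rescaled process in one cube has the density
$$p_u(x_1,\dots,x_i)=\mathbb E_u\big(e^{-\lambda\int F}F(x_1)\cdots F(x_i)\big)\ge e^{-C_*}c_*^i,\qquad u=0,1.$$
Expanding the exponential and using (i), we get $|p_0-p_1|\le C^{i+1}\kappa\lambda^{(k-i)_+}$. The $\chi^2$ divergence in one cube is therefore at most
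$$\kappa^2\sum_{i\ge0}\frac{C^{i+1}}{i!}\lambda^{i+2(k-i)_+}\le C\kappa^2\lambda^k .$$
The cubes are independent, and $t^{-d}\kappa^2\lambda^k\le C\varepsilon^2$. So the two laws of the whole process are within $C\varepsilon$ in total variation.

The variables $\int\tilde F$ and $\int\varphi(\tilde F)$ have standard deviations $O(t^{d/2})=o(\kappa)$. By (i), the first has the same mean under both laws. Also,
$$H\Big(\tilde F\Big/\!\int\tilde F\Big)=\frac{\int\varphi(\tilde F)}{\int\tilde F}+\log\int\tilde F .$$
By (ii), the entropy thus concentrates within $o(\kappa)$ of two values at least $c\kappa$ apart.

Fix $\varepsilon$ small. An estimator whose maximal risk is a small enough multiple of $\kappa$ would, by (iii) and Markov's inequality, give a test with both errors below $1/4$. This contradicts the total variation bound. ∎

To check (iii) we use one observation. Let $\kappa=\varepsilon t^\alpha$. Suppose that all pieces but one are unions of axis-parallel cubes of side at most $t$, with at most $C\kappa t^{-d}$ cubes in total. Then the measure in **(A3)** is at most
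$$C\kappa\min(1,|y|/t)\le C\varepsilon|y|^\alpha. \tag{5.4}$$
If $\alpha=1$, the total perimeter is also at most $C\varepsilon$.

**Proof of Theorem 3.1.** *Upper bound.* By Lemma 5.1, (5.2) holds with $\beta=\alpha$. Apply Lemma 5.3 and Proposition 2.1(ii), noting that $r_3(\alpha)\le r_{2m-1}(\alpha)$.

*Lower bound.* We use Lemma 5.4 with $k=2m-1$ and $\beta=\alpha$. Put $b=(C_*-1)/(2m)$ and
$$z_{2i}=1+ib,\qquad z_{2i+1}=1+\kappa+ib(1+1/m),\qquad0\le i<m .$$
For large $n$ these nodes increase. We have $z_1-z_0=\kappa$, and all other gaps are bounded below.

Write $\psi[z_0,\dots,z_k]=\sum_i\omega_i\psi(z_i)$, where $\omega_i=\prod_{j\ne i}(z_i-z_j)^{-1}$. The weights alternate in sign and sum to zero. The first two are of order $1/\kappa$, and the others are bounded. Thus
$$S:=\sum_{i\text{ even}}|\omega_i|=\sum_{i\text{ odd}}|\omega_i|\asymp1/\kappa .$$

Let $F$ be the constant $z_i$ with probability $|\omega_i|/S$, where $i$ is odd under $\mathsf Q_0$ and even under $\mathsf Q_1$. Then
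$$\mathbb E_0\psi(F)-\mathbb E_1\psi(F)=\psi[z_0,\dots,z_k]/S .$$
Taking $\psi(y)=y^i$ gives (i). Taking $\psi=\varphi$ gives (ii), since $|\varphi^{(k)}|\ge c$ on $I$.

Under either law, $\tilde F$ takes at most $m$ values. Each cube differs from the dominant value with probability at most $C\kappa$. Hence $\int\tilde F\to1$ in probability, and (iii) for $\mathcal F_0(m,\alpha)$ follows from Markov's inequality and (5.4). ∎

**Proof of Theorem 3.2.** *Selection of $\alpha$.* Let $\mathcal E$ be the event that
$$|\hat e_\ell-e_\ell|\le K2^{-\ell}+\sigma_3(\ell)\qquad\text{for all }\ell_0\le\ell\le2\ell_0 .$$
By Lemma 5.2, $[\hat e_\ell-e_\ell]_{p'}\le C\sigma_2(\ell)$ for every $p'$. With $x=2^{\ell d}/\nu\ge1$,
$$\frac{K2^{-\ell}+\sigma_3(\ell)}{\sigma_2(\ell)}=K\nu^{1/2-1/d}x^{-1/2-1/d}+x^{1/2}.$$
As $d\ge3$, this exceeds a fixed positive power of $n$. Markov's inequality with $p'$ large gives $\mathbb P(\mathcal E^c)\le Cn^{-p}$.

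We have $e_\ell\le K2^{-\ell\alpha}$ for all $\ell$. So, on $\mathcal E$, $\hat\alpha\ge\alpha$ and
$$e_\ell\le3K2^{-\ell\hat\alpha}+\min\{K2^{-\ell\alpha},2\sigma_3(\ell)\},\qquad\ell_0\le\ell\le2\ell_0 .$$
The minima sum to at most $Cr_3(\alpha)$, as the two geometric sequences cross at that order. The energies beyond $2\ell_0$ sum to at most $Cn^{-2\alpha/d}\le Cr_3(\alpha)$. Hence (5.2) holds with $\beta=\hat\alpha$.

*Selection of $m$.* Condition on the second process, on $\mathcal E$. Then $\beta=\hat\alpha$ is fixed and Lemma 5.3 applies. Put $R=\max_{u\le\bar m}R_u$. The differences $\theta_{2u}(\beta)-\theta_{2u+1}(\beta)$ are bounded away from zero for $u\le\bar m$ and $\beta\in[\alpha,1]$. Therefore, outside an event of probability at most $Cn^{-p}$,
$$RD_{2u}\le\tfrac14r_{2u+1}(\beta)+Cr_3(\alpha)\qquad\text{for all }2\le u\le\bar m. \tag{5.5}$$
The loss is bounded, so the exceptional events are negligible. Under (5.5) there are three cases.

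If $\hat m<m$, the stopping rule and Proposition 2.1(i) give
$$|\hat H-H|\le r_{2\hat m+1}(\beta)+RD_{2\hat m}\le Cr_{2m-1}(\alpha).$$

If $\hat m=m$, then $|\hat H-H|\le RD_{2m-1}$, and Lemma 5.3 gives the result.

If $\hat m>m$, the index $u=\hat m-1\ge m$ was rejected. Proposition 2.1(ii) and (5.5) yield
$$r_{2\hat m-1}(\beta)<2RD_{2u}\le\tfrac12r_{2\hat m-1}(\beta)+Cr_3(\alpha).$$
Thus $\hat m$ lies in the set $U$ of indices $u\in[m,\bar m]$ with $r_{2u-1}(\beta)\le2Cr_3(\alpha)$. This set is deterministic given $\beta$. The error is at most $R\sum_{u\in U}D_{2u-1}$, whose $\mathbb L_p$ norm is at most $Cr_3(\alpha)$. ∎

**Proof of Theorem 4.1: upper bounds.** Let $q=1,2,3$ in cases (a), (b), (c) respectively. Put $k=2m-2+q$, and let $\rho$ be the announced rate. In case (a) we may assume $s\le\alpha$, by inclusion of the classes after enlarging $M$. Thus $qs\le\alpha$ in all cases.

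*Step 1: scales.* Put $w=n^{-1/d}$ and $\tau=s/d$. In this proof, $h=2^{-J}$ is chosen so that
$$h^{s-d/2}n^{-1/2}\asymp\delta,\qquad\text{where }\ \delta=h^{2s},\quad h^sw^{2s},\quad h^{2s}w^{2s}\quad\text{for }q=1,2,3 .$$
Solving for $h$ gives $\delta\asymp n^{-\phi_q}$, with
$$\phi_1=\frac{2\tau}{1+2\tau},\qquad\phi_2=3\tau-4\tau^2,\qquad\phi_3=\frac{4\tau(1-\tau)}{1+2\tau}.$$
We have $\phi_1,\phi_2\le4\tau/(1+4\tau)$, and $\phi_3>4\tau/(1+4\tau)$ when $\tau<1/4$. The hypotheses therefore give
$$\delta\le Cn^{-c}\rho,\qquad\max\{r_k(\alpha),n^{-4s/(4s+d)}\}\le\rho\le Cw^s .$$
Also $h\ge cn^{-1/(2s+d)}$ and $h^sw^{qs}\le C\delta$.

Choose $W=2^{-L}\asymp n^\eta w$, with $\eta>0$ so small that
$$W\le h,\qquad n^{(d+5)\eta}\delta\le C\rho. \tag{5.6}$$

For $i\le1$, put $\ell(i,j)=\ell_0$. For $2\le i\le k$ and $j\le J$, let $\ell(i,j)$ be the least $\ell\ge\ell_0$ with $2^{j(d/2-s)}\sigma_i(\ell)\ge\rho/(j+1)^2$. For $i\ge1$ we then have
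$$2^{j(d/2-s)}\sigma_i(\ell(i,j))\le C\rho(j+1)^{-2}+C2^{j(d/2-s)}n^{-1/2}. \tag{5.7}$$
For $i\ge2$ we also have
$$2^{-\ell(i,j)}\le C(j+1)^2t_{i,j},\qquad t_{i,j}=\big(2^{j(d-2s)}n^{-i}\rho^{-2}\big)^{1/((i-1)d)}.$$
The bounds on $\rho$ imply
$$t_{i,0}^\alpha\le\rho,\qquad t_{2,0}^{2s}\le\rho,\qquad t_{i,J}\le Cw. \tag{5.8}$$

*Step 2: the estimator.* Put $\Lambda=\nu W^d$. On $Q\in\mathcal D_L$, set $E_\xi=(1+\mathrm i\xi/\Lambda)^{N'_Q}$. By the Poisson generating function, $\mathbb EE_\xi=e^{\mathrm i\xi f_L}$, and $[E_\xi]_p\le C$ for $|\xi|\le\sqrt\Lambda$.

For $g\in\mathcal F(m,s,\alpha)$, define
$$\begin{aligned}\mathcal C(g)={}&\rho h^{-s}\|\Pi_JY_{1,\ell_0}-g_J\|_1\\&+\sum_{0\le b\le i\le k}\ \sum_{j\le J}2^{-js}\sum_{B\in\mathcal D_j}\int_{|\xi|\le\sqrt\Lambda}\Big|\int_B\big(E_\xi Y_{b,\ell(i,j)}-e^{\mathrm i\xi g_L}g_{\ell(i,j)}^b\big)\Big|\frac{d\xi}{1+\xi^2}.\end{aligned}$$
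This criterion is $\mathbb L_1$-continuous on the class. Using a countable dense subset, choose measurably $\hat f$ in the class with $\mathcal C(\hat f)\le\inf\mathcal C+\rho$.

At $g=f$, the integrand over $B$ equals
$$E_\xi(Y_{b,\ell}-f_\ell^b)+(E_\xi-e^{\mathrm i\xi f_L})f_\ell^b,\qquad\ell=\ell(i,j).$$
The first part vanishes for $b=0$. For $b\ge1$, its integral has $\mathbb L_p$ norm at most $C|B|^{1/2}\sigma_i(\ell)$, by Lemma 5.2 applied conditionally on $N'$. The hypothesis of that lemma follows from (5.7) and $\rho\le Ch^s$.

The integral of the second part is a sum of $|B|W^{-d}$ independent centered variables, each of $\mathbb L_p$ norm at most $CW^d$. Its norm is thus at most $C(|B|W^d)^{1/2}$. The first line of $\mathcal C(f)$ has norm at most $C\rho h^{-s}(nh^d)^{-1/2}\le C\rho$. Summing with (5.6) and (5.7), we obtain $[\mathcal C(f)]_p\le C\rho$.

It remains to prove, for all $f,g$ in the class, the deterministic inequality
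$$|H(f)-H(g)|\le C\big(\rho+\mathcal C(f)+\mathcal C(g)\big). \tag{5.9}$$
Put $\Xi=1+h^{-s}\|f-g\|_1$. By Lemma 5.1 and the first line of the criterion, $\rho\,\Xi$ is bounded by the right-hand side of (5.9).

*Step 3: interpolation.* For $z\in I^{2m}$, let $P(z,y_0;\cdot)$ interpolate $\varphi$ at the coordinates of $z$ and at $q-1$ copies of $y_0$. Write
$$P(z,y_0;y)=\sum_{i=0}^kc_i(z,y_0)(y-y_0)^i,\qquad\varphi(y)-P(z,y_0;y)=S(z,y_0;y)(y-y_0)^{q-1}.$$
The functions $c_i$ and $S$ are smooth. By (5.1), if two coordinates of $z$ are within $\epsilon_1$ and $\epsilon_2$ of $y$, then
$$|S|\le C\epsilon_1\epsilon_2,\qquad|\nabla S|\le C(\epsilon_1+\epsilon_2). \tag{5.10}$$

Let $z(x)$ list the branches of $f$ and those of $g$, and put $z_j=\Pi_jz$. One coordinate of $z_j(x)$ is within $C2^{-js}$ of $f(x)$. Another is within $C2^{-js}+|f-g|(x)$ of $f(x)$. We claim that
$$\Big|H(f)-\int P(z_J,f_L;f)\Big|\le C\rho\,\Xi. \tag{5.11}$$

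For $q=1$, (5.10) bounds the left-hand side by $Ch^{2s}\Xi$. For $q=3$, (5.10) and Lemma 5.1 give the bound $Ch^{2s}W^{2s}\Xi+Ch^sW^\alpha$.

For $q=2$, put $\bar S=S(z_J,f_L;f)$. On $Q\in\mathcal D_L$,
$$\int_Q\bar S\,(f-f_L)=\frac1{2|Q|}\iint_{Q^2}(\bar S(x)-\bar S(x'))(f(x)-f(x'))\,dx\,dx'.$$
Pairs in different pieces of $f$ contribute at most $Ch^sW^\alpha$ in total, since $|\bar S|\le Ch^s$. For pairs in the same piece, the gradient bound makes the integrand at most $CW^{2s}(h^s+|f-g|(x))$ in absolute value. They contribute at most $Ch^sW^{2s}\Xi$.

In each case, (5.11) now follows from (5.6).

*Step 4: smoothing.* Put $\gamma_{i,0}(x,y_0)=c_i(z_0(x),y_0)$. For $j\ge1$, put
$$\gamma_{i,j}(x,y_0)=c_i(z_j(x),y_0)-c_i(z_{j-1}(x),y_0).$$
These functions are constant in $x$ on each cube of $\mathcal D_j$. They and all their derivatives in $y_0$ are $O(2^{-js})$ on a neighbourhood of $I$. Define
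$$T(f)=\sum_{i\le k}\sum_{j\le J}\int\gamma_{i,j}(\cdot,f_L)\,(f_{\ell(i,j)}-f_L)^i .$$
Replacing each $f_{\ell(i,j)}$ by $f$ gives $\int P(z_J,f_L;f)$.

This replacement does not change the terms with $i\le1$. For $i\ge2$, expand around $f_\ell$, where $\ell=\ell(i,j)$. The linear term integrates to zero. By Lemma 5.1 and Jensen's inequality, the change is at most
$$C2^{-js}2^{-\ell\alpha}+C2^{-2\ell s}\int|\gamma_{i,j}(\cdot,f_L)|\,|f-f_L|^{i-2}. \tag{5.12}$$
If $i>q$, the second term is at most $C2^{-js}W^{(q+1)s}\le C2^{-js}\rho$.

If $i=2$ and $q=3$, we use $c_2(z,y_0)=\varphi''(y_0)/2-S(z,y_0;y_0)$. The gradient bound in (5.10), on the segment from $z_{j-1}$ to $z_j$, gives
$$\int|\gamma_{2,j}(\cdot,f_L)|\le C2^{-js}\big(2^{-js}+\|f-f_L\|_1+\|f-g\|_1\big)\le C2^{-2js}\,\Xi .$$
This also holds trivially for $j=0$.

Every remaining term of (5.12) is therefore at most $C\Xi(j+1)^4x_j$, where $(x_j)$ is one of the geometric sequences below. The bounds at the endpoints hold up to constants. They follow from (5.8) and $t_{3,0}^2=wt_{2,0}$.

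| Term of (5.12) | $x_j$ | Bound at $j=0$ | Bound at $j=J$ |
|---|---|---|---|
| first | $2^{-js}t_{i,j}^\alpha$ | $\rho$ | $h^sw^\alpha$ |
| second, $i=q=2$ | $2^{-js}t_{2,j}^{2s}$ | $\rho$ | $h^sw^{2s}$ |
| second, $i=2$, $q=3$ | $2^{-2js}t_{2,j}^{2s}$ | $\rho$ | $h^{2s}w^{2s}$ |
| second, $i=q=3$ | $2^{-js}W^st_{3,j}^{2s}$ | $W^{2s}\rho^{1/2}$ | $h^sW^sw^{2s}$ |

By (5.6), each row has $x_0\le C\rho$ and $x_J\le Cn^{-\eta}\rho$. Since $J\le C\log n$, it follows that $x_j\le C\rho n^{-\eta j/J}\le C\rho2^{-cj}$. Summing over $j$ and using (5.11), we get $|H(f)-T(f)|\le C\rho\,\Xi$. By symmetry, $|H(g)-T(g)|\le C\rho\,\Xi$, with the same functions $\gamma_{i,j}$.

*Step 5: conclusion.* Expand the powers in $T$ by the binomial formula. On $B\in\mathcal D_j$, this produces terms $\int_B\psi(f_L)f_{\ell(i,j)}^b$, where $\psi$ and all its derivatives are $O(2^{-js})$. After multiplication by a fixed cutoff, we can write, for $y\in I$ and any $N$,
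$$\psi(y)=\int\hat\psi(\xi)e^{\mathrm i\xi y}d\xi,\qquad|\hat\psi(\xi)|\le C_N2^{-js}(1+|\xi|)^{-N}.$$
As $\Lambda\asymp n^{\eta d}$, the frequencies $|\xi|>\sqrt\Lambda$ contribute $O(1/n)$ in total. The triangle inequality then gives
$$|T(f)-T(g)|\le C\big(\mathcal C(f)+\mathcal C(g)+1/n\big).$$
This proves (5.9). ∎

**Proof of Theorem 4.1: lower bounds.** Case (a) follows from Theorem 3.1.

Let $\mathcal B$ be the set of functions on $\Omega$ which vanish on $\partial\Omega$, and whose supremum norm and $s$-Hölder constant are at most one. The classical term in (c) follows from Lemma 5.4 with $k=2$ and $\beta=2s$. Take $F\equiv1$ under one law, and $F=1\pm\sqrt\kappa\,\zeta$ with a fair sign under the other, for a fixed nonzero $\zeta\in\mathcal B$.

It remains to prove the bound $c\,r_k(\alpha)$ when $q\in\{2,3\}$, $qs<\alpha$ and $k=2m-2+q$.

*Step 1: Hölder functions imitate a random cube.* Let $G=V+[0,1/3]^d$, where $V$ has a smooth density supported in $(1/4,1/2)^d$. Put $\Gamma_i=\mathbb E\mathbf 1_G^{\otimes i}$, a continuous function. We claim that, for $1\le i\le q$, there is a finite signed measure $\pi_i$ on $\mathcal B$ such that
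$$\int\zeta^{\otimes b}\,d\pi_i(\zeta)=\mathbf 1_{\{b=i\}}\Gamma_i,\qquad1\le b\le k. \tag{5.13}$$

For $\xi\in\mathbb Z^d$, put $\langle\xi\rangle=\prod_u(1+|\xi_u|)$. The Fourier coefficients of $\Gamma_i$ satisfy
$$|\hat\Gamma_i(\xi^1,\dots,\xi^i)|\le C\langle\xi^1+\dots+\xi^i\rangle^{-2}\prod_j\langle\xi^j\rangle^{-1}.$$
Since $is<1$, the sequence $\langle\xi\rangle^{s-1}$ belongs to $\ell^{i/(i-1)}(\mathbb Z^d)$, read as $\ell^\infty$ for $i=1$. By Young's inequality, its $i$-fold convolution is bounded. Hence
$$\sum|\hat\Gamma_i(\xi^1,\dots,\xi^i)|\prod_j\langle\xi^j\rangle^s<\infty .$$

In each variable, multiply the Fourier series by a smooth cutoff which vanishes on $\partial\Omega$ and equals one on $[1/4,5/6]^d$. This leaves $\Gamma_i$ unchanged. A sine or cosine of frequency $\xi$, multiplied by this cutoff, lies in $C\langle\xi\rangle^s\mathcal B$. So $\Gamma_i$ is an absolutely summable combination of tensor products of elements of $\mathcal B$.

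Since $\Gamma_i$ is symmetric, polarization writes it as an absolutely summable combination of powers $\zeta^{\otimes i}$ with $\zeta\in\mathcal B$. Finally, replace the point mass at each $\zeta$ by masses $\lambda_j$ at $j\zeta/k$, $1\le j\le k$, where $\sum_j\lambda_j(j/k)^b=\mathbf 1_{\{b=i\}}$ for $1\le b\le k$. This Vandermonde system is solvable, which proves (5.13).

*Step 2: the two laws.* Fix $1<z_1<\dots<z_{2m-2}<C_*$. Let $\mathsf D\psi$ be the divided difference of $\psi$ at these nodes and at $q+1$ copies of $1$. It has order $k$. For $\psi(1)=0$, it takes the form
$$\mathsf D\psi=\sum_{j=1}^{2m-2}\omega_j\psi(z_j)+\sum_{i=1}^qd_i\frac{\psi^{(i)}(1)}{i!},\qquad\omega_j=\frac1{(z_j-1)^{q+1}\prod_{u\ne j}(z_j-z_u)}.$$
Exactly $m-1$ of the $\omega_j$ are positive, and $m-1$ are negative.

Take $t$ and $\kappa$ from Lemma 5.4 with $\beta=\alpha$, and put $\delta=Mt^s/4$. Define a signed measure $\mathsf S$ on functions by
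$$\int\Psi\,d\mathsf S=\sum_j\omega_j\,\mathbb E\Psi\big(1+(z_j-1)\mathbf 1_G\big)+\sum_{i=1}^qd_i\delta^{-i}\int\Psi(1+\delta\zeta)\,d\pi_i(\zeta).$$
The total variation of $\kappa\mathsf S$ is $O(t^{\alpha-qs})=o(1)$. Let $\mathsf Q_0$ and $\mathsf Q_1$ be its positive and negative parts, each completed to a probability by an atom at $F\equiv1$.

By (5.13), for $1\le b<k$,
$$\int(F-1)^{\otimes b}d\mathsf S=\Gamma_b\,\mathsf D\big((\cdot-1)^b\big)=0 .$$
For $b\ge k>q$, the same integral is bounded by $C^b$. The binomial formula gives condition (i) of Lemma 5.4.

Next, $\varphi(1)=0$ and $\int\Gamma_i(x,\dots,x)\,dx=3^{-d}$. A Taylor expansion of order $q$, together with (5.13), yields
$$\mathbb E_0\int\varphi(F)-\mathbb E_1\int\varphi(F)=\kappa\big(3^{-d}\,\mathsf D\varphi+O(\delta)\big).$$
Since $\varphi^{(k)}$ does not vanish, $\mathsf D\varphi\ne0$. This gives (ii).

Under each law, $\tilde F$ takes at most $m-1$ of the constant values $z_j$, on small cubes whose expected number is at most $C\kappa t^{-d}$. Elsewhere it agrees with a single function, equal to $1$ plus the rescaled perturbations $\delta\zeta$. Each $\zeta$ vanishes on $\partial\Omega$, so this function has $s$-Hölder constant at most $2\delta t^{-s}=M/2$. As $\int\tilde F\to1$ in probability, Markov's inequality and (5.4) give (iii). Lemma 5.4 completes the proof. ∎

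## References

[Birgé and Massart (1995)] Birgé L., Massart P., *Estimation of integral functionals of a density*, Ann. Statist. **23** (1995), 11–29.

[Chesneau *et al.* (2017)] Chesneau C., Navarro F., Serea O.S., *A note on the adaptive estimation of the differential entropy by wavelet methods*, Comment. Math. Univ. Carolin. **58** (2017), DOI 10.14712/1213-7243.2015.191.

[Efromovich and Low (1996)] Efromovich S., Low M., *On optimal adaptive estimation of a quadratic functional*, Ann. Statist. **24** (1996), 1106–1125.

[Han *et al.* (2020)] Han Y., Jiao J., Weissman T., Wu Y., *Optimal rates of entropy estimation over Lipschitz balls*, Ann. Statist. **48** (2020), 3228–3250.

[Karlin and Studden (1966)] Karlin S., Studden W.J., *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

[Kerkyacharian and Picard (1996)] Kerkyacharian G., Picard D., *Estimating nonquadratic functionals of a density using Haar wavelets*, Ann. Statist. **24** (1996), 485–507.

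[Laurent (1996)] Laurent B., *Efficient estimation of integral functionals of a density*, Ann. Statist. **24** (1996), 659–681.

[Lepski *et al.* (1999)] Lepski O., Nemirovski A., Spokoiny V., *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields **113** (1999), 221–253.

[Moon *et al.* (2018)] Moon K.R., Sricharan K., Greenewald K., Hero A.O., *Ensemble estimation of information divergence*, Entropy **20** (2018), 560.

[Mukherjee *et al.* (2015)] Mukherjee R., Tchetgen Tchetgen E., Robins J., *Lepski's method and adaptive estimation of nonlinear integral functionals of density*, arXiv:1508.00249.

[Nguyen *et al.* (2010)] Nguyen X., Wainwright M.J., Jordan M.I., *Estimating divergence functionals and the likelihood ratio by convex risk minimization*, IEEE Trans. Inform. Theory **56** (2010), 5847–5861.

[Niles-Weed and Berthet (2022)] Niles-Weed J., Berthet Q., *Minimax estimation of smooth densities in Wasserstein distance*, Ann. Statist. **50** (2022), 1519–1540.

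[Sricharan *et al.* (2010)] Sricharan K., Raich R., Hero A.O., *Empirical estimation of entropy functionals with confidence*, arXiv:1012.4188.

[Wu and Yang (2016)] Wu Y., Yang P., *Minimax rates of entropy estimation on large alphabets via best polynomial approximation*, IEEE Trans. Inform. Theory **62** (2016), 3702–3720.

[Wu and Yang (2020)] Wu Y., Yang P., *Optimal estimation of Gaussian mixtures via denoised method of moments*, Ann. Statist. **48** (2020), 1981–2007.
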